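# Online Optimal Tracking of Linear Systems When the Tracking Error Is Not Measured

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online reference tracking for a known, stabilizable and detectable linear system whose state is only partly measured. The reference is bounded, measured, and produced by an unknown linear generator. The disturbance is adversarial and lies in a known compact convex set. Costs depend on the true state, so the controller learns each cost function but never its value, and ordinary regret can be linear. We therefore score a controller by its *certified cost*, its largest cost over all disturbances consistent with the measurements. Regret is taken against the linear controller, of bounded gains and fixed stability margin, with the best certified cost in hindsight.

Suppose the set is an ellipsoid and the disturbance stays inside it with relative margin at least $1/T$. We give a deterministic algorithm with regret $\tilde{\mathcal O}(\sqrt T)$ for convex costs and $\tilde{\mathcal O}(T^{1/3})$ for strongly convex costs. Both exponents are optimal on one three-state system, the second already for a fixed quadratic cost. We also determine which margins $\epsilon_T$ allow sublinear regret for all systems of a given order $n\ge2$. The exact condition is $\log(1/\epsilon_T)=o(T)$ if the set is strictly convex, and $1/\epsilon_T=o(T)$ otherwise. We do not claim computational efficiency in the number of unmeasured coordinates.

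## 1 Introduction

Reference tracking asks that the state of a system follow a prescribed trajectory in spite of disturbances (Huang, 2004). When the disturbance has no reliable model, two approaches are available. Robust control fixes a controller in advance and protects it against every admissible disturbance. Online control tunes the controller to the disturbance that actually occurs, and competes with the best linear controller in hindsight.

Adib Yaghmaie & Modares (2023) follow the second approach. They feed back past disturbances and past reference values, and obtain a regret bound of order $\sqrt T$ without knowing the reference generator. Their method measures the whole state, from which the disturbance is recovered exactly. They leave partially observed systems for future work.

For state tracking, partial observation changes the nature of the problem. The cost is charged on $x_k-r_k$, which is now unknown. The controller cannot evaluate its own cost, or that of any other policy, even after the horizon has ended. Two disturbances may produce identical measurements and call for opposite inputs. Robust control still applies, but a fixed robust controller keeps guarding against disturbances that the measurements have already excluded.

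In this paper, we design a controller that adapts to what the measurements reveal and is robust to the rest. Its benchmark is a designer who sees the entire measurement record, and then chooses the linear controller with the smallest worst-case cost over the disturbances consistent with that record. With full state measurement, this is the usual benchmark of online control. With any sensors, it is at least as demanding as the best minimax design in the same linear class.

We assume a known system, a known convex disturbance set, and a relative margin $\epsilon$ inside that set (Assumptions 1–4). There are three results.

1. For an ellipsoid and $\epsilon\ge1/T$, the regret is $\mathcal O(\sqrt T\log^{3/2}T)$ for convex costs and $\mathcal O(T^{1/3}\log^2T)$ for strongly convex costs. The same powers of $T$ hold for every compact convex set when $\epsilon$ is constant (Theorem 1).
2. Neither power can be improved in general. In particular, the cost $\|x-r\|^2+u^2$ forces regret of order $T^{1/3}$ on a stable system with a constant reference (Theorem 2). For quadratic costs on measured signals, the known rates are polylogarithmic.
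3. The smallest margin that permits learning on all systems depends only on whether the set is strictly convex. Any subexponentially small margin suffices for a ball, whereas a box needs $\epsilon T\to\infty$ (Theorem 3).

The main difficulty is that a certified cost is not a sum of losses. One new measurement can change which past trajectory was the worst. We show that certified costs are nevertheless additive up to a controlled error at each cut of the time axis. We then write our input as the average of inputs that need very few cuts.

## 2 Related works

In this section, we review earlier work on partial observation and on the notions of optimality used here.

### 2.1 Control under partial observation

**Online control:** Agarwal et al. (2019) introduced the disturbance-action method for measured states. Simchowitz et al. (2020) treat partial observation and dynamic controllers, with costs on the measured output and the input. Foster & Simchowitz (2020) and Simchowitz (2020) prove polylogarithmic regret for quadratic and strongly convex costs. Xu (2026) averages the trajectories of benchmark policies and reduces fully observed control to learning with switching costs. In all these works, the cost of each policy can be computed from the data. For an unknown system, Ye et al. (2026) show that state estimation from outputs alone has linear regret, and they recover a $\sqrt T$ rate by allowing extra measurements.

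**Robust control design:** The set of trajectories consistent with bounded disturbances, and the worst accumulated cost over that set, are classical objects (Schweppe, 1968; Bertsekas & Rhodes, 1973; Başar & Bernhard, 1995). They are used there to optimize the worst case over all measurement records. Goel & Hassibi (2020) optimize a worst-case regret under measurement feedback. Our guarantee holds separately for each record, against the controller best suited to that record.

### 2.2 Notion of optimality

**Regret with unobserved losses:** The idea of competing with the worst case consistent with the observations is due to Rustichini (1999). Rates for repeated finite games are given by Lugosi et al. (2008), Kwon & Perchet (2017) and Lattimore (2022). Those games have no state, and consistency concerns the average signal. Here the dynamics link the hidden variables of all rounds. We are not aware of earlier regret bounds for this benchmark in control.

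**Learning with few switches:** Our analysis uses the coupling of exponential weights from Geulen et al. (2010) and Anava et al. (2015). Replacing a random decision by its mean appears in Bansal et al. (2015), and the volume and determinant arguments are as in Hazan et al. (2007). Sherman & Koren (2021) and Agarwal et al. (2023) obtain regret $\tilde{\mathcal O}(T/s^2)$ with $s$ switches for sums of smooth strongly convex losses. The same balance underlies our exponent $1/3$. Their results do not apply directly, because the increments of a certified cost need not be convex or smooth. Our lower bound adapts the block construction for delayed feedback (Weinberger & Ordentlich, 2002).

## 3 Optimal Reference Tracking Problem

*Notations and preliminaries:* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $x_{i:j}=(x_i,\dots,x_j)$. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on the system, the set $\mathcal W$, the gains $K,L$ and the numbers $p,\kappa,\gamma,\alpha$ introduced below. They do not depend on $T$, $\epsilon$ or the reference generator. The symbol $\tilde{\mathcal O}$ also hides powers of $\log T$.

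### 3.1 Dynamical System and Reference Signal

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k,\qquad x_0=0,\quad u_0=0,\tag{1}$$
where $x_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The reference is generated by
$$z_{k+1}=Sz_k,\qquad r_k=Fz_k,\qquad z_k\in\mathbb R^p,\tag{2}$$
and the tracking error is $e_k=x_k-r_k$. At each time $k=1,\dots,T$, the controller observes $y_k$ and $r_k$, chooses $u_k$, and is then told the function $c_k$. It is not told $c_k(e_k,u_k)$. The total cost of a controller $\pi$ under $w=w_{0:T-1}$ is
$$J_T(\pi,w)=\sum_{k=1}^Tc_k(e_k,u_k).$$

**Assumption 1 (dynamical system)** *The matrices $A,B,C$ are known, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.*

**Assumption 2 (reference signal)** *The pair $(S,F)$ is observable and unknown, its order $p$ is known, and $\|r_k\|\le\kappa$.*

**Assumption 3 (cost function)** *Each $c_k$ is convex and, for every $D>0$, is $\kappa(1+D)$-Lipschitz on the ball of radius $D$.*

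We call the costs *strongly convex* if every $c_k-\alpha\|\cdot\|^2$ is convex for a fixed $\alpha>0$.

Let $\mathcal W\subset\mathbb R^n$ be a known compact convex set with the origin in its interior. Let $\mathcal E(w)$ be the set of sequences $w'\in\mathcal W^T$ that produce the same outputs $y_{1:T}$ as $w$ under the same inputs. By linearity, this set does not depend on the inputs. We call its elements *consistent* sequences.

**Assumption 4 (disturbance)** *Every $w_k$ lies in $\mathcal W$. For a known margin $\epsilon\in(0,1/2]$, some consistent sequence $w^\circ$ takes all its values in $(1-\epsilon)\mathcal W$.*

**Remark 1** *Assumption 4 holds whenever the true disturbance stays in $(1-\epsilon)\mathcal W$. Theorem 3 shows that a margin cannot be avoided. Adversarial sensor noise is covered by adding states that are overwritten by the disturbance at each step.*

### 3.2 Benchmark and Certified Cost

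Fix $\gamma\in(0,1)$. The benchmark class $\mathcal K$ consists of the linear controllers, of any order,
$$\chi_{k+1}=A_\pi\chi_k+B_\pi y_k+E_\pi z_k,\qquad u_k=C_\pi\chi_k+D_\pi y_k+K_\pi z_k,\qquad\chi_1=0,$$
such that $\|B_\pi\|,\|C_\pi\|,\|D_\pi\|,\|E_\pi z_k\|,\|K_\pi z_k\|\le\kappa$ and
$$\|A_{\rm cl}^t\|\le\kappa(1-\gamma)^t\quad(t\ge0),\qquad A_{\rm cl}=\begin{bmatrix}A+BD_\pi C&BC_\pi\\B_\pi C&A_\pi\end{bmatrix}.$$
We take $\kappa,\gamma$ known and such that $\mathcal K$ is nonempty.

**Definition 1** *For fixed costs and reference, the certified cost of a deterministic controller $\pi$ and the regret of an algorithm $\mathcal A$ are*
$$\bar J_T(\pi)=\max_{w'\in\mathcal E(w)}J_T(\pi,w'),\qquad{\rm Regret}=\bar J_T(\mathcal A)-\inf_{\pi\in\mathcal K}\bar J_T(\pi).\tag{3}$$

The certified cost is the smallest upper bound on the true cost implied by the measurements and the constraint $w_k\in\mathcal W$. In particular,
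$$J_T(\mathcal A,w)\le\inf_{\pi\in\mathcal K}\bar J_T(\pi)+{\rm Regret}\le\inf_{\pi\in\mathcal K}\max_{w'\in\mathcal W^T}J_T(\pi,w')+{\rm Regret}.$$
If $C$ is injective, then $\mathcal E(w)=\{w\}$ and equation 3 is the ordinary policy regret.

*Problem 1* (Tracking with an Unmeasured Error): Under Assumptions 1–4, design an algorithm that makes the regret in equation 3 as small as possible.

## 4 Properties of Certified Costs

Select $K$ and $L$ such that $A+BK$ and $A_L=A-LC$ are Schur stable. Any input can be written as $u_k=K\hat x_k+v_k$, where
$$\hat x_{k+1}=A\hat x_k+Bu_k+L\nu_k,\qquad\nu_k=y_k-C\hat x_k,\qquad\hat x_0=\hat x_1=0.\tag{4}$$
The error $\xi_k=x_k-\hat x_k$ satisfies $\xi_{k+1}=A_L\xi_k+w_k$, and $\nu_k=C\xi_k$. Hence the innovations $\nu_k$ are bounded and do not depend on the inputs. The error trajectories consistent with the first $t$ measurements form the set
$$\mathcal X_t=\{\xi_{0:t}:\ \xi_0=0,\ \ \xi_{k+1}-A_L\xi_k\in\mathcal W,\ \ C\xi_{k+1}=\nu_{k+1}\ \text{ for }0\le k<t\}.$$
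Their entries are uniformly bounded. Let $\xi^\circ$ be the trajectory generated by $w^\circ$. Define
$$f_k(\xi,v)=c_k\big(\hat x_k(v)+\xi_k-r_k,\ K\hat x_k(v)+v_k\big),\qquad\Phi_{s,t}(v)=\max_{\xi\in\mathcal X_t}\sum_{k=s+1}^tf_k(\xi,v),$$
and put $\Phi_t=\Phi_{0,t}$.

A deterministic controller generates the same $v$ under all consistent sequences, so its certified cost is $\Phi_T(v)$. The function $\Phi_t$ is known after time $t$. It is convex, because $\hat x_k(v)$ is affine in $v$.

All sequences $v$ considered below satisfy $\sup_k\|v_k\|\lesssim1$. For such sequences, stability and Assumption 3 give some $\rho<1$ with
$$|f_k(\xi,v)-f_k(\xi',v')|\lesssim\|\xi_k-\xi'_k\|+\sum_{i\le k}\rho^{k-i}\|v_i-v'_i\|.\tag{5}$$
Summing over $k$ yields
$$|\Phi_{s,t}(v)-\Phi_{s,t}(v')|\lesssim1+\sum_{k=s+1}^t\|v_k-v'_k\|.\tag{6}$$

The shape of $\mathcal W$ enters through one number. Let ${\rm dep}(w)$ be the distance from $w\in\mathcal W$ to the boundary of $\mathcal W$, and let
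$$\omega(\delta)=\min\Big\{1,\ \inf\big\{{\rm dep}\big(\tfrac{w+w'}2\big):w,w'\in\mathcal W,\ \|w-w'\|\ge\delta\big\}\Big\}.$$
The set $\mathcal W$ is *strictly convex* if its boundary contains no segment. In that case, compactness gives $\omega(\delta)>0$ for all $\delta>0$. Let $\Gamma=\min\{T,\Gamma_0\}$ and $\Lambda=\log(eT/\Gamma)$, where $\Gamma_0$ is any applicable value among
$$\Gamma_0=\begin{cases}1/\epsilon&\text{(a) for every }\mathcal W,\\ \log(e/\epsilon)&\text{(b) for an ellipsoid},\\ \inf_{\delta>0}\{\delta T+\log(e/\epsilon)/\omega(\delta)\}&\text{(c) for strictly convex }\mathcal W.\end{cases}\tag{7}$$
Note that $1\le\Gamma\le T$ and $\Lambda^2\le2T/\Gamma$.

The first lemma bends any consistent trajectory through a common point.

**Lemma 1** *Let Assumptions 1 and 4 hold, and let $0\le s\le t\le T$. For every $\xi\in\mathcal X_t$ there is $\tilde\xi\in\mathcal X_t$ with $\tilde\xi_s=\xi^\circ_s$ and $\sum_{k\le t}\|\tilde\xi_k-\xi_k\|\lesssim\Gamma$.*

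*Proof:* See Appendix A.

**Corollary 1** *Under Assumptions 1–4, for bounded $v$ and $0\le s\le t\le T$,*
$$0\le\Phi_s(v)+\Phi_{s,t}(v)-\Phi_t(v)\lesssim\Gamma.\tag{8}$$

*Proof:* An element of $\mathcal X_t$ restricts to an element of $\mathcal X_s$, which gives the first inequality. For the second, apply Lemma 1 at time $s$ to maximizers of $\Phi_s$ and of $\Phi_{s,t}$. The modified trajectories agree at time $s$. Following the first up to $s$ and the second afterwards gives an element of $\mathcal X_t$. Equation 5 bounds the change in cost. ∎

We use the memory-augmented policies of Adib Yaghmaie & Modares (2023), with innovations in place of disturbances.

**Definition 2** *(Memory-augmented Control Policy). Let $H=2p+\lceil\Lambda/\gamma\rceil$. Set $v_k(\theta)=0$ for $k\le H$, and*
$$v_k(\theta)=\sum_{i=0}^{H-1}M^{[i]}\nu_{k-i}+q_k,\qquad q_k=\sum_{i=0}^{H-1}P^{[i]}r_{k-i},\qquad H<k\le T.$$
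*The parameter is $\theta=(M,q)$, where $q$ ranges over the sequences of this form. For a constant $R$, let*
$$\Theta=\Big\{(M,q):\ \sum_i\|M^{[i]}\|\le R,\ \max_k\|q_k\|\le R\Big\}.$$

Bounding the signal $q$, rather than the gains $P$, makes the results independent of how well the reference generator is conditioned.

**Lemma 2** *Under Assumptions 1–4, $\Theta$ is a symmetric compact convex set of dimension $d_\theta\lesssim\Lambda$, and it is known by time $2p$. For a large enough constant $R$,*
$$\min_{\theta\in\Theta}\Phi_T(v(\theta))\le\inf_{\pi\in\mathcal K}\bar J_T(\pi)+\mathcal O(\Gamma+\Lambda).$$

*Proof:* See Appendix B.

## 5 Online tracking algorithm with certified costs

### 5.1 The algorithm

Algorithm 1 changes its parameter once per block. In **Line 3**, it records the measurements. In **Line 4**, it weights each policy by its certified cost up to the start of the block and applies the mean policy. In **Line 5**, it acts and stores the cost function.

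---

**Algorithm 1** Online tracking with an unmeasured error

1. **Initialize:** Select $K$, $L$, a block length $b$ and a learning rate $\eta$. Set $t_j=\min\{jb,T\}$.
2. **for** $k=1,\dots,T$ **do**
3. Record $y_k$, $r_k$ and $\nu_k$. Let $j$ satisfy $t_j<k\le t_{j+1}$.
4. If $k\le H$, set $v_k=0$. Otherwise set $v_k=v_k(\bar\theta_j)$, where $\bar\theta_j$ is the mean of the density $\mu_j(\theta)\propto\exp\big(-\eta\Phi_{t_j}(v(\theta))\big)$ on $\Theta$.
5. Execute $u_k=K\hat x_k+v_k$, record $c_k$, and update equation 4.

---

**Remark 2** *The density $\mu_j$ is log-concave, and $\Phi_t$ can be evaluated by forward dynamic programming over the affine spaces $\{\xi:C\xi=\nu_k\}$. A grid for this recursion has size exponential in $\dim\ker C$. The theorems assume exact computation.*

### 5.2 Regret Analysis

**Theorem 1** *Suppose Algorithm 1 is executed under Assumptions 1–4.*

*(i) With $b=\lceil\Gamma\rceil$ and $\eta=\Lambda/\sqrt{\Gamma T}$,*
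$${\rm Regret}\lesssim\Lambda\sqrt{\Gamma T}.$$

*(ii) If the costs are strongly convex, then with $b=\lceil(\Gamma^2T/\Lambda^2)^{1/3}\rceil$ and $\eta=1/b$,*
$${\rm Regret}\lesssim\Lambda^{4/3}(\Gamma^2T)^{1/3}.$$

*In particular, for an ellipsoid and $\epsilon\ge1/T$, the bounds are $\mathcal O(\sqrt T\log^{3/2}T)$ and $\mathcal O(T^{1/3}\log^2T)$.*

*Proof:* See Appendix C.

The algorithm is deterministic and the bounds hold for every realized sequence. The adversary may therefore react to past inputs.

## 6 Limits of performance

In this section, we give the converse results. The lower bounds are proved for the true cost $J_T(\mathcal A,w)$, so they also hold for the certified cost $\bar J_T(\mathcal A)$.

### 6.1 The dynamical system, reference and cost function

Let $\mathcal W$ be the unit ball, and consider
$$A=\begin{bmatrix}3/5&0&0\\4/5&0&0\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad C=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\quad r_k=\begin{bmatrix}0\\0\\1\end{bmatrix}.\tag{9}$$
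Take $p=1$, $\kappa\ge2$ and $\gamma\le2/5$, so that $\mathcal K$ contains all constant inputs in $[-1,1]$.

**Theorem 2** *Consider equation 9 with $\epsilon\le1/20$ and $T$ sufficiently large. For every deterministic algorithm $\mathcal A$, each of the following holds on some instance satisfying Assumptions 1–4.*

*(i) With $c_k=\|e\|^2+u^2$, the ordinary regret is linear:*
$$J_T(\mathcal A,w)-\inf_{\pi\in\mathcal K}J_T(\pi,w)\ge T/10.$$

*(ii) With the same cost,*
$$J_T(\mathcal A,w)-\inf_{\pi\in\mathcal K}\bar J_T(\pi)\ge T^{1/3}/100.$$

*(iii) With time-varying linear costs, the difference in (ii) is at least $\sqrt{T/2}$.*

*Proof:* See Appendix D.

In part (ii), the unmeasured coordinate keeps one sign for about $T^{1/3}$ steps, and a measurement at the end of the block reveals that sign. The worst consistent trajectory then has this sign throughout the block. The benchmark can use the information, but it reaches the algorithm too late.

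### 6.2 Disturbances

Let $\epsilon_T\in(0,1/2]$ be the margin for horizon $T$. Call the pair $(\mathcal W,(\epsilon_T))$ *learnable* if, for every system of order $n$ satisfying Assumption 1 and all $p,\kappa,\gamma$, some deterministic algorithm has regret at most $o(T)$, uniformly over instances satisfying Assumptions 2–4.

**Theorem 3** *Let $n\ge2$. If $\mathcal W$ is strictly convex, the pair is learnable if and only if $\log(1/\epsilon_T)=o(T)$. Otherwise, it is learnable if and only if $1/\epsilon_T=o(T)$.*

*Proof:* See Appendix E.

## 7 Conclusion

We have shown that online tracking remains possible when the tracking error is never measured, provided the system and a disturbance set are known and performance is judged by certified cost. For ellipsoidal sets with margin between $1/T$ and $1/20$, the worst-case regret exponents are $1/2$ for convex costs and $1/3$ for strongly convex costs. Three questions remain open: the sharp logarithmic factors, the sharp dependence on the margin, and efficient computation when many coordinates are unmeasured.

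## A Proof of Lemma 1

If $\Gamma=T$, take $\tilde\xi=\xi^\circ$. Otherwise, let $w'$ generate $\xi$, and put
$$\Delta_k=\xi_k-\xi_k^\circ,\qquad\delta_k=\|w'_k-w_k^\circ\|,\qquad D_k=\|\Delta_{k+1}\|+\|A_L\Delta_k\|.$$
Then $\Delta_{k+1}=A_L\Delta_k+w'_k-w_k^\circ$ and $\delta_k\le D_k\lesssim1$.

We take $\tilde\xi_k=\xi_k^\circ+\lambda_k\Delta_k$, with $\lambda_s=0$ and with $\lambda_k\in[0,1)$ nondecreasing away from $s$ in both directions. Since $\Delta_0=0$ and $C\Delta_k=0$, only the constraint $\tilde w_k:=\tilde\xi_{k+1}-A_L\tilde\xi_k\in\mathcal W$ needs checking. We have
$$\begin{aligned}\tilde w_k&=(1-\lambda_k)w_k^\circ+\lambda_kw'_k+(\lambda_{k+1}-\lambda_k)\Delta_{k+1}\\&=(1-\lambda_{k+1})w_k^\circ+\lambda_{k+1}w'_k+(\lambda_{k+1}-\lambda_k)A_L\Delta_k.\end{aligned}$$
Of $\lambda_k$ and $\lambda_{k+1}$, let $\lambda$ be the one whose index is nearer to $s$, and let $\lambda^+$ be the other. The function ${\rm dep}$ is concave on $\mathcal W$, and ${\rm dep}(w_k^\circ)\ge\epsilon\,{\rm dep}(0)$. Hence
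$${\rm dep}\big((1-\lambda)w_k^\circ+\lambda w'_k\big)\ge\max\big\{(1-\lambda)\epsilon\,{\rm dep}(0),\ 2\lambda(1-\lambda)\omega(\delta_k)\big\}.$$
So there is a constant $c_0>0$ such that $\tilde w_k\in\mathcal W$ whenever
$$(\lambda^+-\lambda)D_k\le c_0(1-\lambda)\big(\epsilon+\lambda\,\omega(\delta_k)\big).\tag{10}$$
It remains to satisfy equation 10 while keeping $\sum_k(1-\lambda_k)\|\Delta_k\|$ small. Below, $c>0$ is a sufficiently small constant.

*Case (a).* Take $\lambda^+=\lambda+c\epsilon(1-\lambda)$. Then $1-\lambda_k=(1-c\epsilon)^{|k-s|}$, and the sum is $\mathcal O(1/\epsilon)$.

*Cases (b) and (c).* Take
$$\lambda^+=\lambda+(1-\lambda)(\epsilon+\lambda)a_k,\qquad a_k=\begin{cases}c\,\delta_k^2/D_k&\text{in (b), with }0/0=0,\\c\,\omega(\delta_k)&\text{in (c).}\end{cases}$$
For an ellipsoid, the parallelogram law gives $\delta_k^2\lesssim\omega(\delta_k)$. Thus in both cases $a_k\le1/2$ and $a_kD_k\le c_0\omega(\delta_k)$. It follows that $\lambda^+<1$ and, since $\omega\le1$, that equation 10 holds.

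The ratio $(\epsilon+\lambda)/(1-\lambda)$ equals $\epsilon$ at time $s$. Each step multiplies it by
$$\frac{1+(1-\lambda)a_k}{1-(\epsilon+\lambda)a_k}\ge1+a_k\ge e^{a_k/2}.$$
Let $a(k)$ be the sum of the $a_i$ over the steps between times $s$ and $k$. Then
$$1-\lambda_k\le\min\{1,(2/\epsilon)e^{-a(k)/2}\}.\tag{11}$$

Let $Z_k$ be the sum of $\|\Delta_i\|$ over the times between $s$ and $k$, inclusive. Stability of $A_L$ and boundedness of $\Delta$ give $Z_k\lesssim1+\sum_i\delta_i$, where the sum is over the same steps as in $a(k)$.

In case (b), $\sum_iD_i\lesssim Z_k$, so the Cauchy–Schwarz inequality gives $\sum_i\delta_i\lesssim\sqrt{a(k)Z_k}$. Hence $Z_k\lesssim1+a(k)$. In case (c), for every $\delta>0$ we have $\delta_i\lesssim\delta+a_i/\omega(\delta)$. Hence $Z_k\lesssim1+\delta T+a(k)/\omega(\delta)$.

Write either bound as $Z_k\le b_0+b_1a(k)$. On each side of $s$, the numbers $\|\Delta_k\|$ are the successive increments of $Z_k$. By equation 11, the sum over that side is at most
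$$\int_0^\infty\min\{1,(2/\epsilon)e^{-(Z-b_0)/(2b_1)}\}\,dZ=b_0+2b_1\log(2e/\epsilon).$$
This gives the values in equation 7. ∎

## B Proof of Lemma 2

By observability and $H\ge p$, the admissible sequences $q$ are exactly those of the form $q_k=Gz_{k-H+1}$ with $G\in\mathbb R^{m\times p}$. They form a space of dimension at most $mp$, so $d_\theta\lesssim\Lambda$.

At time $2p$, choose scalars $a_0,\dots,a_{p-1}$ such that $r_{k+p}=\sum_{i<p}a_ir_{k+i}$ for $k=1,\dots,p$. They exist by the Cayley–Hamilton theorem. The residual of this recurrence is a linear output of equation 2 that vanishes at its first $p$ times, so it vanishes at all later times. The whole reference, and hence $\Theta$, is therefore known.

Let $\pi\in\mathcal K$, and run equation 4 alongside it. Substituting $y_k=C\hat x_k+\nu_k$ gives
$$\begin{bmatrix}\hat x_{k+1}\\\chi_{k+1}\end{bmatrix}=A_{\rm cl}\begin{bmatrix}\hat x_k\\\chi_k\end{bmatrix}+\begin{bmatrix}BD_\pi+L\\B_\pi\end{bmatrix}\nu_k+\begin{bmatrix}BK_\pi z_k\\E_\pi z_k\end{bmatrix}.$$
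With the bounded signal $\phi_k=(K_\pi z_k,E_\pi z_k)$, the sequence $v^\pi_k=u_k-K\hat x_k$ is therefore
$$v_k^\pi=\sum_{i=0}^{k-1}\big(M^{[i]}\nu_{k-i}+N^{[i]}\phi_{k-i}\big),\qquad\|M^{[i]}\|+\|N^{[i]}\|\lesssim(1-\gamma)^i.$$
Keep the terms with $i<H$. The signal $q_k=\sum_{i<H}N^{[i]}\phi_{k-i}$ is bounded and is a fixed linear function of $z_{k-H+1}$. So $\theta=(M,q)\in\Theta$ if $R$ is large enough, and
$$\sum_{k\le T}\|v_k^\pi-v_k(\theta)\|\lesssim H+T(1-\gamma)^H\lesssim\Lambda+\Gamma.$$
Equation 6 completes the proof. ∎

## C Proof of Theorem 1

Fix the realized data and write $\Phi_t(\theta)$ for $\Phi_t(v(\theta))$. Both parameter choices satisfy $b\le T$ and $\eta(\Gamma+b)\lesssim1$. There are $N=\lceil T/b\rceil\le2T/b$ blocks. Let $\mathbb E_j$ denote expectation under $\mu_j$. For $0\le j<N$, define
$$\ell_j=\Phi_{t_{j+1}}-\Phi_{t_j},\qquad\varsigma_j^2=\mathbb E_j(\ell_j-\mathbb E_j\ell_j)^2,\qquad V_j=\sum_{k=t_j+1}^{t_{j+1}}\mathbb E_j\|v_k(\theta)-v_k(\bar\theta_j)\|^2.$$
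By equations 6 and 8,
$$|\ell_j(\theta)-\ell_j(\theta')|\lesssim\Gamma+\sum_{k=t_j+1}^{t_{j+1}}\|v_k(\theta)-v_k(\theta')\|\lesssim\Gamma+b.\tag{12}$$
Taking $\theta'=\bar\theta_j$ in the first inequality and applying Cauchy–Schwarz gives
$$\varsigma_j^2\lesssim\Gamma^2+bV_j.\tag{13}$$

**Step 1: the input as an average.** For the analysis only, couple random variables $\theta_j\sim\mu_j$ so that $\Pr(\theta_{j+1}\ne\theta_j)={\rm TV}(\mu_j,\mu_{j+1})$, the total variation distance. Put $\tilde v_k=v_k(\theta_j)$ on block $j$. The algorithm applies $\mathbb E\tilde v$, so convexity gives $\bar J_T(\mathcal A)\le\mathbb E\,\Phi_T(\tilde v)$.

Split the horizon into the maximal intervals $(s,t]$ on which the random parameter is constant. Maximizing separately on each interval shows that $\Phi_T(\tilde v)\le\sum\Phi_{s,t}(\tilde v)$. On an interval with parameter $\theta$, equations 6 and 8 give
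$$\Phi_{s,t}(\tilde v)\le\Phi_t(\theta)-\Phi_s(\theta)+\mathcal O(\Gamma).$$
The difference on the right is exactly the sum of $\ell_j(\theta)$ over the blocks of the interval. The error $\mathcal O(\Gamma)$ is thus paid once per interval, and
$$\bar J_T(\mathcal A)\le\sum_j\mathbb E_j\ell_j+\mathcal O(\Gamma)\Big(1+\sum_j{\rm TV}(\mu_j,\mu_{j+1})\Big).\tag{14}$$

**Step 2: exponential weights.** Let $X=\eta(\ell_j-\mathbb E_j\ell_j)$. By equation 12, $|X|\lesssim1$, so $1\le\mathbb E_je^{-X}\le1+\mathcal O(\eta^2\varsigma_j^2)$. Since $d\mu_{j+1}/d\mu_j=e^{-X}/\mathbb E_je^{-X}$, we obtain
$$\mathbb E_j\ell_j\le-\tfrac1\eta\log\mathbb E_je^{-\eta\ell_j}+\mathcal O(\eta\varsigma_j^2),\qquad{\rm TV}(\mu_j,\mu_{j+1})\le\mathbb E_j|e^{-X}-1|\lesssim\eta\varsigma_j.$$
The logarithmic terms sum to $-\eta^{-1}\log\mathbb E_0e^{-\eta\Phi_T}$, where $\mu_0$ is uniform.

Let $\theta^*$ minimize $\Phi_T$ on $\Theta$. The set $(1-\Gamma/T)\theta^*+(\Gamma/T)\Theta$ has $\mu_0$-measure $(\Gamma/T)^{d_\theta}$. On this set $\Phi_T\le\Phi_T(\theta^*)+\mathcal O(\Gamma)$, by equation 6. Hence
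$$-\tfrac1\eta\log\mathbb E_0e^{-\eta\Phi_T}\le\Phi_T(\theta^*)+\mathcal O(\Gamma+\Lambda^2/\eta).$$
Combine these bounds with equations 13 and 14, Lemma 2, and $\Gamma\varsigma_j\le\Gamma^2+\varsigma_j^2$:
$${\rm Regret}\lesssim\Gamma+\Lambda+\frac{\Lambda^2}\eta+\frac{\eta\Gamma^2T}b+\eta b\sum_jV_j.\tag{15}$$

**Step 3: convex costs.** Since $v_k(\theta)$ is bounded, $\sum_jV_j\lesssim T$. The parameters in (i) turn equation 15 into the claimed bound.

**Step 4: strongly convex costs.** By John's theorem for symmetric convex bodies, choose linear coordinates in which $\Theta$ contains the unit ball and lies in the ball of radius $\sqrt{d_\theta}$. Then $v_k(\theta)=U_k\theta$ with $\|U_k\|\lesssim1$. Define
$$\Sigma_j=I/d_\theta+\eta\sum_{k\le t_j}U_k^TU_k.$$

Changing $\theta$ by $\vartheta$ changes $(e_k,u_k)$ by a vector $(\delta e,\delta u)$ with $\delta u-K\delta e=U_k\vartheta$. Therefore, with $\alpha'=\alpha/(1+\|K\|^2)$, the function
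$$\sum_{k\le t}\big(f_k(\xi,v(\theta))-\alpha'\|U_k\theta\|^2\big)$$
is convex in $\theta$ for each $\xi$. Its maximum over $\xi\in\mathcal X_t$ is convex as well.

Let $\tilde\mu_j\propto e^{-\|\theta\|^2/d_\theta}\mu_j$. This density is a log-concave function times $e^{-c\,\theta^T\Sigma_j\theta}$, where $c=\min\{1,\alpha'\}$. A density of this form has covariance at most $(2c\Sigma_j)^{-1}$ (Brascamp & Lieb, 1976, Theorem 5.1). Since $d\mu_j/d\tilde\mu_j\le e$, the covariance of $\mu_j$ is at most $e(2c\Sigma_j)^{-1}$.

Using $\eta=1/b$ and the trivial bound $V_j\lesssim b$, we get
$$V_j\lesssim b\min\big\{1,{\rm tr}\big(\Sigma_j^{-1}(\Sigma_{j+1}-\Sigma_j)\big)\big\}\le2b\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}.$$
The last step uses $\min\{1,{\rm tr}\,Y\}\le2\log\det(I+Y)$ for positive semidefinite $Y$. Since $\Gamma\lesssim b$, summation gives
$$\sum_jV_j\lesssim b\,d_\theta\log\big(1+\mathcal O(d_\theta T/b)\big)\lesssim b\Lambda^2.$$
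Equation 15 becomes ${\rm Regret}\lesssim b\Lambda^2+\Gamma^2T/b^2$, which proves (ii). ∎

## D Proof of Theorem 2

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We use Khintchine's inequality $\mathbb E|\sum_{j\le N}\sigma_j|\ge\sqrt{N/2}$. It suffices to prove each bound on average over the signs.

For (iii), take $w=0$ and $c_k=\sigma_ku$. The algorithm has expected cost zero, while one of the inputs $u\equiv\pm1$ has certified cost $-|\sum_k\sigma_k|$.

**The disturbance.** For (i) and (ii), fix an even integer $\tau$. Block $j$ consists of the times $(j-1)\tau<k\le j\tau$. Set $w_0=(\sigma_1/2,0,0)$ and, for $k$ in block $j$,
$$w_k=\begin{cases}(\sigma_j/5,\ -2\sigma_j/5,\ 2/\sqrt5)&k<j\tau,\\(\sigma_{j+1}/2-3\sigma_j/10,\ 3\sigma_j/5,\ 0)&k=j\tau.\end{cases}$$
All these vectors have norm at most one. Write the state under zero input as $x_k^0=(a_k,s_k,g_k)$. Then $a_k=\sigma_j/2$ on block $j$, and $s_k=0$ except that $s_{j\tau+1}=\sigma_j$. The sequence $g$ does not depend on the signs, and neither does $J_0=\sum_k\|x^0_k-r_k\|^2$.

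The trajectory $(a_k/2,s_k,g_k)$ has the same outputs. Its disturbances have squared norm $1/16$ at time zero, $0.85$ inside blocks, and at most $0.8$ at their ends. So Assumption 4 holds for every $\epsilon\le1/20$.

**The cost of the algorithm.** Write $x_k=x_k^0+x_k^u$. The vector $x_k^u$ has zero third coordinate and depends only on $y_{1:k-1}$. The sign $\sigma_j$ first affects the output at time $j\tau+1$. Hence $\mathbb E\langle x_k^0-r_k,x_k^u\rangle=0$, and
$$\mathbb E\,J_T(\mathcal A,w)\ge J_0.\tag{16}$$

**The cost of a constant input.** Under $u\equiv\bar u$ with $|\bar u|\le1$, the vector $x_k^u$ converges geometrically to $(5\bar u/2,2\bar u,0)$. Consider a consistent sequence whose zero-input trajectory is $(a'_k,s_k,g_k)$. Expanding the squares bounds the cost by
$$J_0+\bar u\sum_k(5a_k+4s_k)+12\bar u^2T+\sum_k\big[a_k'^2-a_k^2+5\bar u(a_k'-a_k)\big]+\mathcal O(1).\tag{17}$$

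For (i), take $\tau\ge T$, $a'=a$ and $\bar u=-\sigma_1/10$. Equation 17 is then $J_0-0.13\,T+\mathcal O(1)$, and equation 16 proves the claim.

**The true trajectory is the worst one, up to $\mathcal O(1)$.** Let $|\bar u|\le1/(80\tau)$. We show that each block with $j\tau<T$ contributes a nonpositive amount to the last sum in equation 17. On this block, put $\beta_k=2\sigma_ja'_k$ and $\zeta=10\bar u\sigma_j$, so that $|\zeta|\le1/(8\tau)$. Four times the contribution equals
$$Q=\sum_k\big[\beta_k^2-1+\zeta(\beta_k-1)\big].$$
For consecutive times in the block, consistency requires $(a'_{k+1}-\frac35a'_k)^2+(\frac45a'_k)^2\le\frac15$. Equivalently,
$$\Big(\frac{\beta_k+\beta_{k+1}}2\Big)^2+(\beta_k-\beta_{k+1})^2\le1.\tag{18}$$
At the end of the block it requires $|\sigma_j-\frac45a'_{j\tau}|\le1$, so $\beta_{j\tau}\ge0$.

Split the block into $\tau/2$ disjoint consecutive pairs. By equation 18, a pair with mean $\bar\beta\in[-1,1]$ adds at most
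$$-\tfrac32(1-\bar\beta^2)+2|\zeta|(1-\bar\beta)\tag{19}$$
to $Q$. There are two cases.

- Some pair has $|\bar\beta|\le0.9$. Then $Q\le-0.285+2\tau|\zeta|<0$.
- Every pair has $|\bar\beta|>0.9$. By equation 18, every $|\beta_k|$ then exceeds $0.68$, while neighbours differ by at most one. All $\beta_k$ thus have the sign of $\beta_{j\tau}$, which is positive. Each term in equation 19 is at most $(1-\bar\beta)(2|\zeta|-\frac32)\le0$.

The final block contributes at most $\mathcal O(1)$, by equation 19 and the boundedness of a possible unpaired term.

**Conclusion of (ii).** Let $\tau=2\lceil T^{1/3}/2\rceil$, $N=\lfloor(T-1)/\tau\rfloor$ and $Y=\sum_{j\le N}\sigma_j$. Then $\sum_k(5a_k+4s_k)=(5\tau/2+4)Y+\mathcal O(\tau)$. With $\bar u=-{\rm sign}(Y)/(80\tau)$, equation 17 gives
$$\inf_{\pi\in\mathcal K}\bar J_T(\pi)\le J_0-\frac{|Y|}{32}+\frac{3T}{1600\tau^2}+\mathcal O(1).$$
By equation 16, the expected difference in (ii) is at least $\big(\frac1{32\sqrt2}-\frac3{1600}-o(1)\big)T^{1/3}$. This exceeds $T^{1/3}/100$ for large $T$. ∎

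## E Proof of Theorem 3

**Sufficiency.** Under the stated conditions, case (c) or case (a) of equation 7 gives $\Gamma=o(T)$. By Theorem 1(i), ${\rm Regret}/T\lesssim\sqrt{\Gamma/T}\log(eT/\Gamma)\to0$.

**Necessity: the system.** Write $\epsilon=\epsilon_T$. Choose $\bar w,d,g\in\mathbb R^n$, with $d,g\ne0$ and $\bar w\pm d\in\mathcal W$, as follows.

- **(F)** If $\mathcal W$ is not strictly convex, let $[\bar w-d,\bar w+d]$ lie in its boundary, and let $g$ be an outer normal at $\bar w$. Then $\bar w$ maximizes $g^Tw$ on $\mathcal W$, and $g^Td=0$.
- **(S)** If $\mathcal W$ is strictly convex, let $\bar w+d$ and $\bar w-d$ maximize and minimize a linear form $g^Tw$ on $\mathcal W$, scaled so that $g^Td=1/2$. Then $\bar w$ is an interior point.

Since $n\ge2$, there is a vector $h$ not parallel to $d$ with $g^Th=1$. Choose $C$ with $\ker C=\mathbb Rh$. Define $A$ by $Ah=h-d$ and $A(h-d)=0$, with $A=0$ on a complement of their span. Take $m=1$, $B=0$ and a nonzero constant reference, so that the input acts only through the cost. Since $A^2=0$, Assumption 1 holds. For large $\kappa$, the class $\mathcal K$ contains the constant inputs in $[-1,1]$.

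Adding $a_kh$ to a state trajectory, with $a_0=0$, leaves the outputs unchanged and adds
$$(a_{k+1}-a_k)h+a_kd\tag{20}$$
to $w_k$. Every trajectory with the same outputs arises in this way.

**Two scenarios.** Let $\bar x$ be the response to $w_0=0$ and $w_k=(1-\epsilon)\bar w$ for $k\ge1$. Put $\varphi_0=0$, and define $\varphi$ and $\varphi_k$ for $k\ge1$ as follows.

- In case (F), $\varphi_k=\varphi$, where $\varphi\in(0,1]$ satisfies $\pm\varphi h\in\mathcal W$.
- In case (S), $\varphi=1$ and $\varphi_k=1-\varrho^{k-1}$, where $\varrho\in(0,1)$ satisfies $\bar w\pm(1-\varrho)h\in\mathcal W$.

In scenario $\pm$, the state is $\bar x_k\pm(1-\epsilon)\varphi_kh$ for $k\le T-1$. By equation 20, its disturbances lie in $(1-\epsilon)\mathcal W$. In case (S), this is because for $k\ge1$ they equal $1-\epsilon$ times
$$\varphi_k(\bar w\pm d)+(1-\varphi_k)\big(\bar w\pm(1-\varrho)h\big).$$
Choose $g'$ with $g'^Th=0$ and $g'^Td=1$. In both scenarios, let $w_{T-1}$ be $1-\epsilon$ times a minimizer of $g'^Tw$ on $\mathcal W$. The two scenarios have the same outputs up to time $T-1$.

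**The consistent trajectories.** Suppose a consistent trajectory differs from the true one by $\Delta_kh$. Applying $g'$ to equation 20 at time $T-1$ gives $\Delta_{T-1}\ge-\mathcal O(\epsilon)$. Applying $g$ at times $1\le k\le T-2$ gives the following.

- In case (F), $\Delta_{k+1}-\Delta_k\le\mathcal O(\epsilon)$. Hence $\Delta_k\ge-\mathcal O(\epsilon(T-k))$.
- In case (S), scenario $+$, $\Delta_{k+1}-\Delta_k/2\le\mathcal O(\epsilon+\varrho^k)$. Backward iteration gives $\Delta_k\ge-\mathcal O(2^{T-k}(\epsilon+\varrho^k))$.
- In case (S), scenario $-$, $\Delta_{k+1}-\Delta_k/2\ge-\mathcal O(\epsilon+\varrho^k)$. Forward iteration from the bounded $\Delta_1$ gives $\Delta_k\ge-\mathcal O(\epsilon)-o(1)$ for $k\ge T/2$.

Suppose the condition of the theorem fails. Along a subsequence of horizons, $\epsilon T$ is then bounded in case (F), and $\epsilon\le e^{-cT}$ for some $c>0$ in case (S). So there is $c'>0$ such that, for large $T$ in the subsequence and all integers $k$ in $I=[(1-c')T,T-1]$, both scenarios satisfy
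$$\Delta_k\ge-\varphi/10,\qquad0.9\,\varphi\le(1-\epsilon)\varphi_k\le\varphi.$$

**The costs.** In both scenarios, take $c_k=0$ outside $I$ and, for $k\in I$,
$$c_k(e,u)=2\max\{u-a,0\}-u,\qquad a=h^T(e+r_k-\bar x_k)/\|h\|^2.$$
These costs satisfy Assumption 3 for large $\kappa$. At each time in $I$, the algorithm uses the same input in both scenarios, so its two costs sum to at least $2(1-\epsilon)\varphi_k\ge1.8\,\varphi$.

In scenario $+$, every consistent trajectory has $a\ge0.8\,\varphi$ on $I$, so the input $u\equiv\varphi$ costs at most $-0.6\,\varphi$ per step. In scenario $-$, every consistent trajectory has $a\ge-1.1\,\varphi$, so $u\equiv-\varphi$ costs at most $1.2\,\varphi$ per step. The two regrets therefore sum to at least $1.2\,\varphi$ times the number of steps in $I$. One of them is linear in $T$ along the subsequence, so the pair is not learnable. ∎
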